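# A short proof of the asymptotic minimax constant for sup-norm density estimation

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Korostelev and Nussbaum on the exact asymptotics of the sup-norm risk over Hölder classes of densities. All smoothness indices $\beta>0$ and all loss functions of the original statement are covered. The upper bound rests on a finite subcover argument and needs no optimal kernel. The lower bound rests on Jensen's inequality for a Poisson sample and needs no large deviation theorem.

*Keywords:* compactness; density estimation; exact constant; Poissonization; uniform norm risk

## 1. Introduction and main result

The first exact minimax constant for sup-norm loss is due to Korostelev (1993), who treated Gaussian regression. Donoho (1994) identified its white noise counterpart with the value of an optimal recovery problem, and Korostelev and Nussbaum (1999) obtained the constant for density estimation. Later work deals with anisotropic classes (Bertin 2004) and random design (Gaïffas 2005). Our purpose is to prove the density result by simpler means.

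Fix $\beta,L>0$ and write $\beta=m+\alpha$, with $m$ an integer and $0<\alpha\le1$. For a function $u$ on an interval, put $[u]=\sup_{x\ne y}|u(x)-u(y)|/|x-y|^\alpha$. Let $\Sigma=\Sigma(\beta,L)$ consist of the probability densities $f$ on $[0,1]$ with $[f^{(m)}]\le L$, and let $\Sigma_0(\beta,L)$ consist of all functions on $\mathbb R$ satisfying the same inequality. When necessary, we extend $f\in\Sigma$ to an element of $\Sigma_0(\beta,L)$ by keeping $f^{(m)}$ constant on each side of $[0,1]$.

The data $X_1,\dots,X_n$ are independent with density $f\in\Sigma$; probability and expectation are written $P_f^{(n)}$ and $\mathrm E_f^{(n)}$. A loss function is a continuous non-decreasing $w$ on $[0,\infty)$ with $w(0)=0$ and at most polynomial growth. With $\psi_n=((\log n)/n)^{\beta/(2\beta+1)}$, the minimax risk is

$$r_n=\inf_{\hat f_n}\sup_{f\in\Sigma}\mathrm E_f^{(n)}w(\psi_n^{-1}\|\hat f_n-f\|_\infty),\tag{1}$$

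where $\hat f_n$ ranges over all estimators and $\|\cdot\|_\infty$ is the sup-norm on $[0,1]$. Its limit involves two constants,

$$B_*=\max_{f\in\Sigma}\|f\|_\infty,\qquad A_\beta=\max\{g(0): g\in\Sigma_0(\beta,1),\ \|g\|_2\le1\}.\tag{2}$$

Both maxima exist and are positive (Lemma A.1).

**Theorem** (Korostelev and Nussbaum 1999). *For all $\beta>0$, $L>0$ and every loss function $w$,*

$$\lim_{n\to\infty}r_n=w(C),\qquad C=A_\beta\left(\frac{2B_*L^{1/\beta}}{2\beta+1}\right)^{\beta/(2\beta+1)}.$$

The original upper bound combines an optimal kernel on a fine grid, boundary kernels and estimators of the derivatives. It relies on the optimal recovery identity and on the theorem of Leonov (1997) that the extremal function for $A_\beta$ has compact support. Gaïffas (2005) follows the same plan in regression. Section 2 uses none of these ingredients. Compactness reduces the constraint $\|g\|_2\le1$ to finitely many linear inequalities, and a single formula turns these into an estimator. The formula is modelled on the extension formula of McShane (1934) and on the central algorithms of optimal recovery (cf. Micchelli and Rivlin 1977). Comparing candidate densities with the data through test functions is the minimum distance idea of Yatracos (1985); Maillard (2025) gives a sup-norm version without exact constants. The price of our approach is that the test functions are not explicit.

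For the lower bound we keep the scheme of Korostelev and Nussbaum: bumps with independent signs are placed on a flattened density near its maximum, and the Bayes risk is factorized. Their conditioning on cell counts and their large deviation analysis are replaced by one short lemma. Its ingredients are classical: Poissonization (cf. Low and Zhou 2007), and the evaluation of a testing error under a law lying between the two hypotheses (cf. Shannon *et al.* 1967). Korostelev and Nussbaum also mention a concise proof through the equivalence theorem of Nussbaum (1996), but it requires $\beta>\frac12$ and densities bounded away from zero.

Throughout we use the scales

$$\ell=\frac{\log n}{2\beta+1},\qquad h=\left(\frac{2B_*\ell}{nL^2}\right)^{1/(2\beta+1)},\qquad a=Lh^\beta.$$

Both $h$ and $a$ tend to zero faster than any power of $1/\ell$, and

$$na^2h=2B_*\ell,\qquad A_\beta a=C\psi_n,\qquad he^{\ell}=(2B_*\ell/L^2)^{1/(2\beta+1)}.\tag{3}$$

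The sample size $n$ is always assumed to be large.

## 2. Upper asymptotic bound

Fix $A>A_\beta$. Call a finite set of bounded, measurable, compactly supported functions *controlling* if every $g\in\Sigma_0(\beta,1)$ with $|\int g\varphi|\le1$ for all $\varphi$ in the set satisfies $|g|\le A$ on $[0,1]$.

**Lemma 1.** *There is a controlling set $\Phi$ whose elements satisfy $\|\varphi\|_2\le1$, and a controlling set $\Phi_0$ whose elements vanish outside $[0,1]$.*

***Proof.*** Put the functions $u^i\mathbf 1_{[0,1]}(u)$, $i=0,\dots,m$, into both sets. The functions $g$ that remain to be excluded form the set

$$\mathcal K=\Big\{g\in\Sigma_0(\beta,1):\ \max_{0\le i\le m}\Big|\int_0^1g(u)u^i\,du\Big|\le1,\ \ \max_{[0,1]}|g|\ge A\Big\}.$$

By Lemma A.1, $\mathcal K$ is compact under locally uniform convergence.

Let $g\in\mathcal K$. Since $A>A_\beta$ and $\Sigma_0(\beta,1)$ is invariant under shifts and change of sign, (2) forces $1<\|g\|_2\le\infty$. Choose a bounded interval $J$ with $\|g\mathbf 1_J\|_2>1$ and put $\varphi_g=g\mathbf 1_J/\|g\mathbf 1_J\|_2$. Then $\int g\varphi_g>1$, so the open sets $\{\tilde g:\int\tilde g\varphi_g>1\}$, $g\in\mathcal K$, cover $\mathcal K$. The functions $\varphi_g$ of a finite subcover complete $\Phi$. For $\Phi_0$, argue in the same way with $\varphi_g=2g\mathbf 1_{[0,1]}/\int_0^1g^2$. □

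Take as grid points the multiples of $h$ in $[0,1-h]$ and the point $1-h$. The corresponding intervals $[x,x+h]$ cover $[0,1]$. Let $[-R,R]$ contain the supports of all $\varphi\in\Phi$. For a grid point $x$, put $\Phi(x)=\Phi$ if $Rh\le x\le1-Rh$, and $\Phi(x)=\Phi_0$ otherwise. The second case occurs for a bounded number of grid points. In both cases, $\varphi((\cdot-x)/h)$ vanishes outside $[0,1]$ for all $\varphi\in\Phi(x)$.

We measure the fit of a candidate $f\in\Sigma$ to the data by

$$Z_{x,\varphi}(f)=\frac1{ah}\left\{\frac1n\sum_{i=1}^n\varphi\Big(\frac{X_i-x}h\Big)-\int_0^1\varphi\Big(\frac{y-x}h\Big)f(y)\,dy\right\},$$

$$\rho(f)=\max\Big\{1,\ \max_x\max_{\varphi\in\Phi(x)}|Z_{x,\varphi}(f)|\Big\},$$

and define the estimator

$$f_n^*(y)=\inf_{f\in\Sigma}\{f(y)+Aa\rho(f)\},\qquad0\le y\le1.\tag{4}$$

The class $\Sigma$ is compact in $C[0,1]$ (Lemma A.1), and $\rho$ is continuous on it. Hence $f_n^*$ is continuous in $y$. It is measurable in the data because the infimum may be restricted to a countable dense subset of $\Sigma$.

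**Lemma 2.** *For every sample and every $f\in\Sigma$,*

$$\|f_n^*-f\|_\infty\le Aa\rho(f).$$

***Proof.*** Let $\tilde f\in\Sigma$. For a grid point $x$, consider

$$g(u)=\frac{(f-\tilde f)(x+hu)}{a(\rho(f)+\rho(\tilde f))},\qquad u\in\mathbb R.$$

Since $a=Lh^\beta$ and $\rho\ge1$, we have $g\in\Sigma_0(\beta,1)$. For $\varphi\in\Phi(x)$,

$$\Big|\int g\varphi\Big|=\frac{|Z_{x,\varphi}(\tilde f)-Z_{x,\varphi}(f)|}{\rho(f)+\rho(\tilde f)}\le1.$$

As $\Phi(x)$ is controlling, $|g|\le A$ on $[0,1]$. This holds for every grid point, so

$$f(y)-Aa\rho(f)\le\tilde f(y)+Aa\rho(\tilde f),\qquad0\le y\le1.$$

Taking the infimum over $\tilde f$ gives $f_n^*\ge f-Aa\rho(f)$. The bound $f_n^*\le f+Aa\rho(f)$ is immediate from (4). □

**Lemma 3.** *There is a sequence $\eta_n\to0$ such that*

$$\sup_{f\in\Sigma}P_f^{(n)}(\rho(f)>t)\le\eta_ne^{-t}\qquad\text{for all }t\ge1.$$

***Proof.*** Let $Z$ be a sum of independent centred variables, each at most $b$ in modulus, with $\operatorname{var}Z\le v$. Bernstein's inequality (see Boucheron *et al.* 2013, Chapter 2) states that

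$$P(|Z|>t)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

Under $P_f^{(n)}$ it applies to $Z_{x,\varphi}(f)$. By (3) we may take

$$v=\frac{B_*\|\varphi\|_2^2}{na^2h}=\frac{\|\varphi\|_2^2}{2\ell},\qquad b=\frac{2\sup|\varphi|}{nah}=\frac{a\sup|\varphi|}{B_*\ell}.$$

Let $c$ denote positive constants independent of $n,f,x,\varphi$ and $t$. For $t\ge1$ we obtain

$$P_f^{(n)}(|Z_{x,\varphi}(f)|>t)\le2\exp\Big(-\frac{t\ell}{\|\varphi\|_2^2+ca}\Big).$$

There are $O(1/h)$ pairs $(x,\varphi)$, and all but a bounded number have $\|\varphi\|_2\le1$. Also $\ell/(1+ca)\ge\ell-1$, because $a\ell\to0$. Therefore

$$e^tP_f^{(n)}(\rho(f)>t)\le ch^{-1}e^{-t(\ell-2)}+ce^{-t(\ell/c-1)}.$$

The right-hand side is largest at $t=1$. Its value there tends to zero, since $he^\ell\to\infty$ by (3). □

***Proof of Theorem: upper risk bound.*** Put $C'=CA/A_\beta$, so that $Aa=C'\psi_n$. Lemmas 2 and 3 give

$$r_n\le\sup_{f\in\Sigma}\mathrm E_f^{(n)}w(C'\rho(f))\le w(C')+\eta_n\sum_{k=1}^\infty w(C'(k+1))e^{-k}.$$

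The series converges, so $\limsup r_n\le w(C')$. Letting $A\downarrow A_\beta$ yields $\limsup r_n\le w(C)$. □

## 3. Lower asymptotic bound

We begin with a general inequality. Let $\lambda$ be a positive continuous function on $[0,1]$. A *Poisson sample* with intensity $\lambda$ is a list $(N;X_1,\dots,X_N)$, where $N$ is Poisson with mean $\int\lambda$, and the $X_i$ are i.i.d. with density $\lambda/\int\lambda$, independently of $N$. On $\{N=k\}$ its law has Lebesgue density $e^{-\int\lambda}\prod_{i\le k}\lambda(x_i)/k!$.

We use two basic facts (Kingman 1993, Chapters 2 and 3). For bounded measurable $u$, the sum $\sum_{i\le N}u(X_i)$ has mean $\int u\lambda$ and variance $\int u^2\lambda$. The configurations of points falling in disjoint sets are independent.

**Lemma 4.** *Let $v_1,\dots,v_M$ be continuous functions with disjoint supports, such that $|v_j|\le\kappa\le\frac12$ and $(\int v_j^2\lambda)^{1/2}\le s$. For $\theta\in\{-1,1\}^M$, let $Q_\theta$ be the law of a Poisson sample with intensity $\lambda\,(1+\sum_j\theta_jv_j)$. Then, for any pairwise disjoint events $D_\theta$,*

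$$\min_\theta Q_\theta(D_\theta)\le\exp\Big(-\frac M2\,e^{-(1/2+\kappa)s^2-4s}\Big).$$

***Proof.*** Let $Q$ and $\mathrm E$ refer to the intensity $\lambda$. Then $dQ_\theta/dQ=\prod_je^{Y_j(\theta_j)}$, where

$$Y_j(\sigma)=\sum_{i\le N}\log(1+\sigma v_j(X_i))-\sigma\int v_j\lambda,\qquad\sigma=\pm1.$$

Each $e^{Y_j(\sigma)}$ is itself a likelihood ratio and so has mean 1. The pairs $(Y_j(1),Y_j(-1))$ are independent under $Q$. Write $W_j=\min_\sigma Y_j(\sigma)$. As the $D_\theta$ are disjoint,

$$2^{-M}\sum_\theta Q_\theta(D_\theta)\le2^{-M}\,\mathrm E\max_\theta\frac{dQ_\theta}{dQ}=\prod_{j=1}^M\tfrac12\mathrm E\max_\sigma e^{Y_j(\sigma)}=\prod_{j=1}^M\big(1-\tfrac12\mathrm Ee^{W_j}\big).\tag{5}$$

For $|z|\le\kappa$ we have $\log(1+z)-z\ge-(\frac12+\kappa)z^2$ and $|\log(1+z)|\le2|z|$. Thus $Y_j(\sigma)$ has mean at least $-(\frac12+\kappa)s^2$ and standard deviation at most $2s$. By Jensen's inequality,

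$$\log\mathrm Ee^{W_j}\ge\mathrm EW_j\ge\min_\sigma\mathrm EY_j(\sigma)-\sum_\sigma\mathrm E|Y_j(\sigma)-\mathrm EY_j(\sigma)|\ge-(\tfrac12+\kappa)s^2-4s.$$

Insert this in (5) and use $1-z\le e^{-z}$. □

We now construct the hypotheses. Choose $f_*\in\Sigma$ and $x_*$ with $f_*(x_*)=B_*$. Put

$$\delta=1/\ell,\qquad\epsilon=L\delta^\alpha,$$

and let $I\subset[0,1]$ be a closed interval of length $\delta$ containing $x_*$. Let $\tau(x)$ be the Lebesgue measure of $[0,x]\setminus I$. The map $\tau$ is 1-Lipschitz, is constant on $I$, and satisfies $|\tau(x)-x|\le\delta$.

Define $F_0$ on $[0,1]$ by $F_0^{(m)}=f_*^{(m)}\circ\tau$ and $F_0^{(i)}(0)=f_*^{(i)}(0)$ for $i<m$. Then $\|F_0^{(m)}-f_*^{(m)}\|_\infty\le\epsilon$, and $m$ integrations give $\|F_0-f_*\|_\infty\le\epsilon$. Hence $F=F_0+3\epsilon$ satisfies

$$2\epsilon\le F-f_*\le4\epsilon,\qquad[F^{(m)}]\le L,\qquad F^{(m)}\text{ is constant on }I.\tag{6}$$

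In particular, $\sup_I|F-B_*|\to0$. The excess mass of $F$ will serve twice: it restores the Hölder constant after normalization, and it ensures that the Poisson sample has at least $n$ points with high probability.

Fix $0<A<A_\beta$. By Lemma A.2 there is a compactly supported $g\in\Sigma_0(\beta,1)$ with $g(0)>A$ and $\|g\|_2<1$. Take $S$ so large that $g$ vanishes outside $[-S,S]$ and $2\sup|g^{(m)}|\le S^\alpha$. Let $M$ be the integer part of $\delta/(9Sh)$. By (3),

$$\log M=\ell\,(1+o(1)).\tag{7}$$

Place $M$ adjacent intervals of length $3Sh$ in the middle third of $I$, and call their midpoints $x_1,\dots,x_M$. For $\theta\in\{-1,1\}^M$, set

$$g_j(x)=a\,g\Big(\frac{x-x_j}h\Big),\qquad G_\theta=\sum_{j=1}^M\theta_jg_j,\qquad\mu_\theta=\int_0^1(F+G_\theta),\qquad f_\theta=\frac{F+G_\theta}{\mu_\theta}.$$

**Lemma 5.** *For all large $n$ and all $\theta\ne\theta'$,*

$$1+\epsilon\le\mu_\theta\le1+5\epsilon,\qquad f_\theta\in\Sigma,\qquad\|f_\theta-f_{\theta'}\|_\infty>2Aa.$$

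***Proof.*** We have $\|G_\theta\|_\infty=a\sup|g|=o(\epsilon)$. So (6) gives $f_*+\epsilon\le F+G_\theta\le f_*+5\epsilon$. This proves the first claim and shows that $f_\theta$ is a density.

The supports of the $g_j$ are at least $Sh$ apart, while $[g_j^{(m)}]\le L$ and $2\sup|g_j^{(m)}|\le L(Sh)^\alpha$. Hence

$$|G_\theta^{(m)}(x)-G_\theta^{(m)}(y)|\le L\min(|x-y|,Sh)^\alpha.$$

Let $\Delta$ be the absolute increment of $(F+G_\theta)^{(m)}$ between $x$ and $y$. If $|x-y|<\delta/3$, then either both points lie in $I$, or neither lies in its middle third. One of $F^{(m)}$ and $G_\theta^{(m)}$ therefore has increment zero, and $\Delta\le L|x-y|^\alpha$. If $|x-y|\ge\delta/3$, then

$$\Delta\le L|x-y|^\alpha\big(1+(3Sh/\delta)^\alpha\big)\le L(1+\epsilon)|x-y|^\alpha.$$

Dividing by $\mu_\theta\ge1+\epsilon$ shows that $f_\theta\in\Sigma$.

Finally, let $\theta_j\ne\theta_j'$. The numerators of $f_\theta(x_j)$ and $f_{\theta'}(x_j)$ are bounded and differ by $2ag(0)$. The denominators tend to 1 and differ by $O(a\delta)$. Thus $|f_\theta(x_j)-f_{\theta'}(x_j)|=2ag(0)(1+o(1))$, uniformly in $\theta,\theta'$ and $j$. This exceeds $2Aa$ for large $n$. □

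***Proof of Theorem: lower risk bound.*** We apply Lemma 4 with $\lambda=nF$ and $v_j=g_j/F$. By (3) and (6) we may take $\kappa=O(a)$ and

$$s^2=\max_j\,n\int\frac{g_j^2}F=\frac{na^2h}{B_*}\|g\|_2^2\,(1+o(1))=2\ell\|g\|_2^2\,(1+o(1)).$$

Together with (7), this gives

$$Me^{-(1/2+\kappa)s^2-4s}=\exp\big\{\ell\,(1-\|g\|_2^2+o(1))\big\}\to\infty.\tag{8}$$

For any estimator $\hat f_n$, the events

$$D_\theta=\{N\ge n,\ \|\hat f_n(\,\cdot\,;X_1,\dots,X_n)-f_\theta\|_\infty\le Aa\}$$

are disjoint by Lemma 5. Under $Q_\theta$ the $X_i$ have density $f_\theta$ and are independent of $N$, so

$$Q_\theta(D_\theta)=Q_\theta(N\ge n)\,P_{f_\theta}^{(n)}(\|\hat f_n-f_\theta\|_\infty\le Aa).$$

Since $N$ has mean and variance $n\mu_\theta$, Chebyshev's inequality gives $Q_\theta(N<n)\le(1+5\epsilon)/(n\epsilon^2)\to0$. Lemma 4 and (8) now imply

$$\sup_{\hat f_n}\min_\theta P_{f_\theta}^{(n)}(\|\hat f_n-f_\theta\|_\infty\le Aa)\to0.$$

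All $f_\theta$ belong to $\Sigma$, and $Aa/\psi_n=CA/A_\beta$. Hence $\liminf r_n\ge w(CA/A_\beta)$. Letting $A\uparrow A_\beta$ completes the proof. □

## Appendix: Analytic facts

For $b>0$, let $\mathcal K_b$ be the set of $g\in\Sigma_0(\beta,1)$ such that $|\int_0^1g(u)u^i\,du|\le b$ for $i=0,\dots,m$.

**Lemma A.1.** (i) *The values $g(0),\dots,g^{(m)}(0)$ are bounded over $\mathcal K_b$, and $\mathcal K_b$ is compact under locally uniform convergence.*

(ii) *The class $\Sigma$ is compact in $C[0,1]$. The maxima in (2) exist and are positive.*

***Proof.*** (i) Let $p$ be the Taylor polynomial of degree $m$ of $g\in\mathcal K_b$ at 0. Then $|g-p|\le1$ on $[0,1]$, so

$$\max_{0\le i\le m}\Big|\int_0^1p(u)u^i\,du\Big|\le b+1.$$

The left-hand side is a norm on the polynomials of degree at most $m$. The coefficients of $p$ are therefore bounded.

By the Arzelà–Ascoli theorem, any sequence in $\mathcal K_b$ now has a subsequence along which $g^{(m)}$ converges locally uniformly and each $g^{(i)}(0)$, $i<m$, converges. Integrating $m$ times, we see that this subsequence converges locally uniformly to an element of $\mathcal K_b$. The topology is metrizable, so $\mathcal K_b$ is compact.

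(ii) The conditions $g\ge0$ on $[0,1]$ and $\int_0^1g=1/L$ define a closed subset of $\mathcal K_{1/L}$. Its image under the continuous map $g\mapsto Lg|_{[0,1]}$ is $\Sigma$. The set $\{g\in\Sigma_0(\beta,1):\|g\|_2\le1\}$ lies in $\mathcal K_1$ by the Cauchy–Schwarz inequality and is closed by Fatou's lemma. Both maxima are thus taken over compact sets. The uniform density and a small multiple of a smooth bump show that they are positive. □

**Lemma A.2.** *For $0<A<A_\beta$ there is a compactly supported $g\in\Sigma_0(\beta,1)$ with $g(0)>A$ and $\|g\|_2<1$.*

***Proof.*** Let $g_0$ attain $A_\beta$ in (2). All its translates lie in $\mathcal K_1$, so $g_0,\dots,g_0^{(m)}$ are bounded on $\mathbb R$ by Lemma A.1. For $i<m$, the function $g_0^{(i)}$ is then bounded and Lipschitz, whence $[g_0^{(i)}]<\infty$.

Take a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$, and put $\chi_r=\chi(\cdot/r)$. As $r\to\infty$, we have $\sup|\chi_r^{(k)}|=O(r^{-k})$ and $[\chi_r^{(k)}]=O(r^{-k-\alpha})$. Leibniz's rule and the inequality $[uv]\le[u]\sup|v|+[v]\sup|u|$ give

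$$[(\chi_rg_0)^{(m)}]\le1+O(r^{-\alpha}).$$

Choose $q$ with $A/A_\beta<q<1$. For large $r$, the function $g=q\chi_rg_0$ has the required properties. □
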